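# Last-Iterate Convergence of AdamW: Near-Optimal Rates in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam is the standard optimizer for min-max problems in machine learning. However, existing global guarantees in games apply to modified algorithms, which add an extragradient or optimistic step and replace the moving average of squared gradients. We show that these modifications are unnecessary in smooth convex-concave games with exact gradients. Suppose that two players alternate AdamW steps with $\beta_1=0$, any fixed $\beta_2\in(0,1)$, and a stabilizer $\epsilon$ proportional to the learning rate. Then the last iterate has duality gap $O(\log^2T/T)$ in the game restricted to an $\ell_\infty$ ball. This rate is optimal up to logarithmic factors, and it is faster than the $\Theta(1/\sqrt T)$ last-iterate rate of extragradient. Without weight decay, alternating Adam still converges on every convex-concave quadratic game that has a saddle point, including bilinear games on which gradient descent-ascent cycles. Both results follow from an amortized inequality showing that Adam's second-moment average dissipates energy.

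## 1 Introduction

Generative adversarial networks are commonly trained by letting two players take turns running Adam (Kingma and Ba, 2015), often with $\beta_1=0$ (Gulrajani et al., 2017; Karras et al., 2018). The theory of $\min_x\max_y f(x,y)$ recommends different algorithms. Even for $f=xy$, gradient descent-ascent (GDA) diverges with simultaneous updates and cycles with alternating ones. Extragradient and optimistic gradient converge, with last-iterate rate $\Theta(1/\sqrt T)$ (Golowich et al., 2020a,b). The optimal rate $O(1/T)$ is obtained by combining such a correction with an anchoring term (Yoon and Ryu, 2021).

This theory led to optimistic and extragradient versions of Adam (Daskalakis et al., 2018; Gidel et al., 2019). For Adam itself, the available analyses in games are local or rely on continuous-time models (Heusel et al., 2017; Feng et al., 2026). To our knowledge, the following question is open for both Adam and AdamW (Loshchilov and Hutter, 2019):

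> Does the last iterate converge in convex-concave games without an added correction, and how fast?

Write $z=(x,y)\in\mathbb R^d$ and $F(z)=(\nabla_xf,-\nabla_yf)$. We study Algorithm 1, in which all operations are coordinate-wise and bias correction is omitted.

> **Algorithm 1: AdamW in a game** (Adam when $\lambda=0$)
>
> **Input:** $\beta_1,\beta_2\in[0,1)$, learning rate $\eta$, weight decay $\lambda$, stabilizer $\epsilon>0$, initialization $z_0$.
>
> Set $m_0=v_0=0$. For $t=1,2,\dots$:
> - Simultaneous version: $g_t=F(z_{t-1})$.
> - Alternating version, with $x$ updated first: $g_t=\big(\nabla_xf(x_{t-1},y_{t-1}),\,-\nabla_yf(x_t,y_{t-1})\big)$.
> - $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> - $z_t=z_{t-1}-\eta\, m_t/(\sqrt{v_t}+\epsilon)-\eta\lambda z_{t-1}$.

In minimization, AdamW implicitly imposes the constraint $\|z\|_\infty\le1/\lambda$ (Xie and Li, 2024). We measure the error on the same ball:
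$$\mathrm{Gap}(z)=\max_{\|z'\|_\infty\le1/\lambda}\langle F(z),z-z'\rangle=\langle F(z),z\rangle+\tfrac1\lambda\|F(z)\|_1 .$$
For $z$ in the ball, this bounds the duality gap of the constrained game. Our main result uses a smoothness parameter $\Lambda$, defined in Section 2.

**Theorem 1.1.** *Let $\beta_1=0$ and $\beta_2\in(0,1)$. There are constants $C_0,C$, depending only on $\beta_2$, with the following property. Let $f$ be convex-concave and satisfy Assumption 2.1. Let $\lambda>0$, $\|z_0\|_\infty\le1/\lambda$ and $T\ge2$. Then alternating AdamW with $\eta=\frac{\ln T}{\lambda T}$ and $\epsilon=C_0\Lambda\eta$ satisfies*
$$\mathrm{Gap}(z_T)\le C\,\frac{d\Lambda}{\lambda^2}\cdot\frac{\ln^2T}{T},\qquad \|z_T\|_\infty\le\frac1\lambda\Big(1+C\frac{\ln^2T}T\Big).$$
*The same gap bound holds after clipping $z_T$ to the ball.*

The factor $d/\lambda^2$ is the squared Euclidean radius of the ball. The theorem also applies to unconstrained problems. If $F(z^*)=0$ for some $\|z^*\|_\infty\le\frac1{2\lambda}$, then monotonicity of $F$ gives $\|F(z_T)\|_1\le2\lambda\,\mathrm{Gap}(z_T)$.

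The intuition is that $\sqrt{v_t}$ lags behind $|g_t|$, and a lag in the denominator acts as a look-ahead in the quotient. For a slowly varying gradient,
$$\frac{g_t}{\sqrt{v_t}+\epsilon}\approx\frac{g_t}{|g_t|+\epsilon}+\frac{\beta_2}{1-\beta_2}\,\frac{|g_t|}{(|g_t|+\epsilon)^2}\,(g_t-g_{t-1}).$$
The last term is an optimistic correction, and weight decay supplies an anchor. This expansion fails when a gradient coordinate is near zero, which happens repeatedly in games. Our proof instead uses an inequality that remains valid there.

**Contributions.**

1. In Section 3, we prove a last-iterate rate of $\tilde O(1/\sqrt T)$ for simultaneous AdamW with momentum in every Lipschitz monotone game (Theorem 3.2).
2. In Section 4, we prove an amortized dissipation inequality for Adam's update (Lemma 4.2) and deduce Theorem 1.1. We also prove convergence without weight decay on quadratic games (Theorem 4.6).
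3. In Section 5, we give a lower bound matching Theorem 1.1 up to logarithms. We also show that Theorem 4.6 fails for $\beta_2=0$.

## 2 Preliminaries and Notations

**Notations.** We write $\beta=\beta_2$, $\delta=1-\beta_2$, $\gamma=\eta\lambda$, and
$$r_t=\sqrt{v_t},\quad p_t=r_t+\epsilon,\quad u_t=m_t/p_t,\quad w_t=u_t+\lambda z_{t-1},\quad \Delta_t=g_{t+1}-g_t .$$
Thus $z_t=z_{t-1}-\eta w_t$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and the positive constants $c,C$ depend only on $\beta_1,\beta_2$. For vectors, $O(\cdot)$ refers to the $\ell_\infty$ norm. For a matrix, $\|\cdot\|$ is the largest absolute row sum.

**Bounded iterates.** Except in Proposition 5.2, we assume $\beta_1^2<\beta_2$, $\gamma\le1/2$ and $\lambda\|z_0\|_\infty\le1$. By Cauchy–Schwarz,
$$\|u_t\|_\infty\le U:=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},\qquad U\ge1 .$$
By induction, all iterates and query points lie in $\mathcal Z=\{z:\lambda\|z\|_\infty\le U\}$, and $\|w_t\|_\infty\le2U$.

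**Games.** An operator $F$ is *monotone* if $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'$. This holds when $f$ is convex-concave.

**Assumption 2.1.** The function $f$ is twice continuously differentiable, and for all $z,z'\in\mathcal Z$,
$$\|F(z)\|_\infty\le G,\qquad\|\nabla^2f(z)\|\le L,\qquad\|\nabla^2f(z)-\nabla^2f(z')\|\le\rho\|z-z'\|_\infty .$$
We set $\Lambda=L+\lambda G+\rho/\lambda$.

For $\lambda>0$ the set $\mathcal Z$ is compact, so every $C^3$ function satisfies this assumption. In both versions of Algorithm 1,
$$\|\Delta_t\|_\infty\le2U\eta L. \tag{1}$$

## 3 Warm Up: Simultaneous AdamW in Monotone Games

Sign descent with weight decay moves each player toward a linearized best response in the $\ell_\infty$ ball. For continuous-time best-response dynamics, the duality gap is a Lyapunov function (Hofbauer and Sorin, 2006). To treat AdamW, we replace each term $|g|$ in $\lambda\,\mathrm{Gap}$ by an energy that includes the optimizer's state. For $g\in\mathbb R$ and $r,a\ge0$, define
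$$S(g,r)=\frac{g^2}{2(r+\epsilon)}+\int_0^r\frac{\xi^2\,d\xi}{2(\xi+\epsilon)^2},\qquad H(a)=\int_0^a\frac{\xi\,d\xi}{\xi+\epsilon}=a-\epsilon\ln\Big(1+\frac a\epsilon\Big).$$

**Lemma 3.1.** *We have $H(|g|)\le S(g,r)\le\frac{g^2+r^2}{2(r+\epsilon)}$. Moreover, $S(g_t,r_t)\le S(g_t,r_{t-1})$ in every coordinate.*

*Proof.* Since $\partial_rS=\frac{r^2-g^2}{2(r+\epsilon)^2}$, the energy decreases as $r$ moves toward $|g|$. The number $r_t$ lies between $r_{t-1}$ and $|g_t|$, which proves the last claim. Differentiating in $a$ shows $S(a,a)=H(a)$, which gives the lower bound. The integrand in $S$ is at most $\frac r{2(r+\epsilon)}$, which gives the upper bound. ∎

Thus the second-moment update is a descent step on $S$. This yields a rate for any number of players.

**Theorem 3.2.** *Let $F$ be monotone and $L$-Lipschitz in $\ell_\infty$ norm on $\mathcal Z$, with $\|F\|_\infty\le G$ there. If $0<\gamma\le(1-\sqrt{\beta_2})/2$ and $\epsilon\ge\eta L$, then simultaneous AdamW satisfies*
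$$\mathrm{Gap}(z_T)\lesssim\frac d\lambda\Big(Ge^{-\gamma T}+\eta L+\frac{\eta L^2}{\lambda\epsilon}+\epsilon\ln\big(1+\tfrac G\epsilon\big)\Big).$$
*In particular, $\gamma=\frac{\ln T}T$ and $\epsilon=\frac L\lambda\sqrt\gamma$ give $\mathrm{Gap}(z_T)=\tilde O(T^{-1/2})$.*

The proof is in Appendix A. Its bottleneck is a discretization error of order $\Delta_t^2/\epsilon$ per coordinate and step, which forces $\epsilon$ to be of order $\sqrt\eta$.

## 4 Last-Iterate Convergence of Alternating AdamW

From now on, updates alternate and $\beta_1=0$. The following theorem allows $\epsilon$ to be of order $\eta$.

**Theorem 4.1.** *There is a constant $C_0\ge1$, depending only on $\beta_2$, with the following property. If $f$ is convex-concave and satisfies Assumption 2.1, $\lambda>0$, and $\epsilon\ge C_0\eta L$, then for all $T\ge2$,*
$$\mathrm{Gap}(z_T)\lesssim\frac d\lambda\Big(Ge^{-\gamma T}+\eta\Lambda+\epsilon\ln\big(1+\tfrac G\epsilon\big)\Big).$$

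The proof has three steps. We first bound the change of a scalar energy by the trapezoid sum $\frac12\Delta_t(u_t+u_{t+1})$, minus a dissipation term, plus a cubic error. We then show that alternation controls the trapezoid sums. When $\epsilon\asymp\eta L$, the cubic error can still be of order $\eta L$ per step, so the last step is to show that the dissipation pays for it.

### 4.1 An amortized dissipation inequality

For one coordinate, define $e_t=|g_t|-r_t$ and $\sigma_t=(g_t^2-v_t)+(g_{t+1}^2-v_{t+1})$. The *corrected energy*, the *dissipation* and the *cubic error* are
$$E_t=S(g_t,r_t)+\frac{\delta}{4\beta}\frac{|g_t|e_t^2}{p_t^2},\qquad D_t=\frac{|e_{t+1}|^3+\sigma_t^2/r_{t+1}}{p_{t+1}^2},\qquad I_t=\frac{|\Delta_t|^3}{p_t^2},$$
with $0/0=0$. We write $\mathbf E_t,\mathbf D_t,\mathbf I_t$ for their sums over coordinates.

**Lemma 4.2.** *There are $c_1,C_1>0$ such that, for any scalar gradient sequence and any $t\ge1$ with $|\Delta_t|\le\epsilon$,*
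$$E_{t+1}-E_t\le\tfrac12\Delta_t(u_t+u_{t+1})-c_1D_t+C_1I_t .$$

This lemma makes no assumption on how the gradients are generated. Its proof is in Appendix B.1.

### 4.2 Absorbing the discretization error

Write $\nabla^2f(z)=\begin{pmatrix}A_1&B\\B^\top&-A_2\end{pmatrix}$, where $A_1,A_2\succeq0$. For $w=(w^x,w^y)$, define
$$Q_z(w)=\tfrac12\langle w^x,A_1w^x\rangle+\tfrac12\langle w^y,A_2w^y\rangle+\langle w^x,Bw^y\rangle .$$
Let $Q_t=Q_{z_t}(w_t)$, so that $|Q_t|\lesssim dL$. Our Lyapunov function is
$$\Psi_t=\lambda\langle g_t,z_{t-1}\rangle+\mathbf E_t-\tfrac\eta2Q_t .$$
The remaining errors are measured by $\zeta=\eta\min(L,\rho\eta)+\gamma\eta L$.

**Lemma 4.3.** *If $\epsilon\ge2U\eta L$, then for all $t\ge1$,*
$$\Psi_{t+1}\le\Psi_t-\gamma\langle g_t,w_t\rangle-c_1\mathbf D_t+C_1\mathbf I_t+Cd\zeta .$$

**Lemma 4.4.** *If $C_0$ is large enough and $\epsilon\ge C_0\eta L$, then for any $1\le t_0\le T$ and any nondecreasing weights $\omega_t\in(0,1]$,*
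$$C_1\sum_{t=t_0}^T\omega_t\mathbf I_t\le\frac{c_1}2\sum_{t=t_0}^T\omega_t\mathbf D_t+Cd\Big(\eta L+\zeta\sum_{t=t_0}^T\omega_t\Big).$$

Lemma 4.4 rests on a dichotomy. If a gradient coordinate keeps its velocity for many steps, it dissipates much more than its cubic error. Otherwise its second differences are large, and the update rule bounds these by first differences times the small factor $\eta L/\epsilon$.

The proofs are in Appendices B.2 and B.3. Neither uses $G$, and both allow $\lambda=0$. Appendix B.4 combines the two lemmas to prove Theorem 4.1.

It remains to bound the norm of the iterates. The next lemma is a version of the bound of Xie and Li (2024), and we use their logarithmic telescoping argument.

**Lemma 4.5.** $\lambda\|z_T\|_\infty\le1+\frac{\beta\gamma}\delta\ln(1+G/\epsilon)$.

*Proof.* Fix a coordinate and let $\ell_t=\ln(1+v_t/\epsilon^2)\ge0$. Then
$$u_t^2\le\frac{g_t^2+\epsilon^2}{v_t+\epsilon^2}=1+\frac\beta\delta\big(1-e^{\ell_{t-1}-\ell_t}\big)\le1+\frac\beta\delta(\ell_t-\ell_{t-1}).$$
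Let $\omega_t=(1-\gamma)^{T-t}$. We have $\lambda|z_T|\le(1-\gamma)^T+\gamma\sum_{t=1}^T\omega_t\frac{1+u_t^2}2$. Summation by parts gives $\sum_t\omega_t(\ell_t-\ell_{t-1})\le\ell_T\le2\ln(1+G/\epsilon)$, which proves the claim. ∎

*Proof of Theorem 1.1.* We have $e^{-\gamma T}=1/T$, $G\le\Lambda/\lambda$ and $G/\epsilon\le1/\gamma$. Theorem 4.1 and Lemma 4.5 give the two bounds. The claim about clipping follows because $\mathrm{Gap}$ is $O(d\Lambda/\lambda)$-Lipschitz on $\mathcal Z$ in $\ell_\infty$ norm. ∎

### 4.3 Convergence without weight decay

On quadratic games, the dissipation alone forces convergence at a constant learning rate.

**Theorem 4.6.** *Let $f$ be a convex-concave quadratic with a saddle point $z^*$, and let $\|\nabla^2f\|\le L$. Let $\lambda=0$, $\beta_1=0$, $\beta_2\in(0,1)$ and $\epsilon\ge C_0\eta L$. From any initialization, the distance from the iterates of alternating Adam to the set of saddle points tends to zero.*

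The proof is in Appendix B.5.

## 5 Two Synthetic Problems

### 5.1 A matching lower bound

A method is *zero-respecting* if its queries and output are supported on coordinates where an earlier value of $F$ was nonzero. When started at the origin, AdamW, extragradient, optimistic gradient and their anchored versions all have this property. We use the standard chain construction, as in Ouyang and Xu (2021), to check optimality in our norms.

**Proposition 5.1.** *For every $T$ there is a bilinear game with $\lambda=1$ on which every zero-respecting method with $2T$ queries outputs a point $z$ with $\mathrm{Gap}(z)\gtrsim\frac{d\Lambda}{\lambda^2T}$.*

*Proof.* Let $k=T+1$ and $f(x,y)=\sum_{i=1}^ky^{(i)}(x^{(i)}-x^{(i-1)})$, where $x^{(0)}=1$ is a constant. Then $d=2k$ and $\Lambda\lesssim1$. In the order $y^{(1)},x^{(1)},y^{(2)},\dots$, each query reveals at most one new coordinate, so the output has $x^{(k)}=0$. Therefore
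$$\mathrm{Gap}(z)\ge\max_{\|y'\|_\infty\le1}f(x,y')-f(\mathbf 1,y)=\sum_i|x^{(i)}-x^{(i-1)}|\ge1.\qquad∎$$

### 5.2 A counterexample when $\beta_2=0$

Setting $\beta_2=0$ turns Adam into a smoothed sign method, and Theorem 4.6 then fails.

**Proposition 5.2.** *Let $f=xy$ and $\beta_1=\beta_2=\lambda=0$. For all $\eta,\epsilon>0$, the initializations from which alternating Adam converges to the saddle point form a Lebesgue null set.*

*Proof.* Let $\phi(g)=g/(|g|+\epsilon)$. One round is the shear $x\mapsto x-\eta\phi(y)$ followed by the shear $y\mapsto y+\eta\phi(x)$, so it preserves area. If a set of positive area converged to the origin, then by Egorov's theorem a subset of positive area would converge uniformly. This contradicts area preservation. ∎

## 6 Related Work

**Adaptive methods in games.** Global guarantees are known for adaptive mirror-prox (Bach and Levy, 2019), optimistic AdaGrad (Liu et al., 2020) and extragradient AMSGrad (Dou and Li, 2021). These methods contain an explicit look-ahead and a monotone preconditioner. Heusel et al. (2017) study local convergence with two time scales. The closest work in subject is Feng et al. (2026), who study Adam in zero-sum games through ODE models. Our results are global and concern the discrete iterates.

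**Last-iterate rates.** Extragradient and optimistic gradient have last-iterate rate $\Theta(1/\sqrt T)$, and the lower bound already holds on bilinear games (Golowich et al., 2020a,b; Cai et al., 2022). Anchored methods attain $1/T$, exactly or up to a logarithm (Diakonikolas, 2020; Yoon and Ryu, 2021; Cai and Zheng, 2023). They were designed for this purpose and do not need a Lipschitz Hessian. Theorem 1.1 shows that AdamW attains the same exponent.

**Alternation.** Alternating GDA conserves a modified energy on bilinear games (Bailey et al., 2020), and our term $Q_t$ is a correction of that kind. Wibisono et al. (2022) show that alternation leaves only a third-order error in mirror descent, which gives an average-iterate rate of $O(T^{-2/3})$. In our setting, Adam's second-moment average absorbs the corresponding error.

**Best responses and energy methods.** Xie and Li (2024) identify sign descent with weight decay as a Frank–Wolfe method. In games, Frank–Wolfe is a form of fictitious play (Gidel et al., 2017), which can be much slower than $1/\sqrt T$ (Daskalakis and Pan, 2014). We separate an energy inequality for the learning rule from the monotonicity of the game, following the passivity approach of Fox and Shamma (2013). The identity $H(|g|)=\min_rS(g,r)$ is a half-quadratic representation (Geman and Reynolds, 1992). Expansions like the one in Section 1 were derived for minimization by Cattaneo et al. (2024).

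## 7 Discussion and Future Works

Our results assume exact gradients and a lower bound on $\epsilon/\eta$. This condition caps the effective step size, as in the analysis of Zaheer et al. (2018) for minimization. It excludes the very small default values of $\epsilon$ at typical learning rates. In that regime, a gradient coordinate can change sign at every step while its update stays of order one, and Lemma 4.4 no longer applies.

The near-optimal rate also requires alternation, $\beta_1=0$ and a Lipschitz Hessian. With momentum or simultaneous updates, we prove only $\tilde O(1/\sqrt T)$, and we do not know the right exponent. Other open questions are whether the logarithms can be removed and whether Theorem 4.6 extends beyond quadratics.

## 8 Conclusions

Alternating AdamW solves smooth convex-concave games at the optimal last-iterate rate, up to logarithms. Weight decay contracts the duality gap, and alternation reduces the discretization error to third order. The second-moment average then dissipates enough energy to cancel that error. On quadratic games, this dissipation gives convergence even without weight decay.

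## A Omitted Proofs in Section 3

*Proof of Theorem 3.2.* Let $\vartheta=\sqrt{\beta_2}>\beta_1$ and $\tau_t=\eta L+\vartheta^tG$. In each coordinate, $m_t$ is a weighted mean and $r_t$ is a weighted root mean square of $g_t,\dots,g_1,0$. By (1) and Minkowski's inequality,
$$|m_t-g_t|+\big|r_t-|g_t|\big|\lesssim\tau_t. \tag{2}$$

Let $V_t=\lambda\langle g_t,z_{t-1}\rangle+\sum_iS(g_{t,i},r_{t,i})$. By Lemma 3.1 and (2), in each coordinate,
$$S(g_{t+1},r_{t+1})-S(g_t,r_t)\le\frac{\Delta_tg_t}{p_t}+\frac{\Delta_t^2}{2p_t}\le\Delta_tu_t+\frac{C\eta L\tau_t}\epsilon .$$
The first term of $V_t$ changes by $\lambda\langle\Delta_t,z_{t-1}\rangle-\gamma\langle g_{t+1},w_t\rangle$. Monotonicity gives $\langle\Delta_t,w_t\rangle\le0$. Hence
$$V_{t+1}\le V_t-\gamma\langle g_{t+1},w_t\rangle+Cd\eta L\tau_t/\epsilon .$$

Since $|g_t|\lesssim r_t\le p_t$, Lemma 3.1 and (2) give $S(g_t,r_t)\le g_tu_t+C\tau_t$. Together with (1), this yields $\langle g_{t+1},w_t\rangle\ge V_t-Cd\tau_t$. Therefore
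$$V_{t+1}\le(1-\gamma)V_t+Cd\tau_t(\gamma+\eta L/\epsilon).$$
We have $V_1\lesssim dG$, and the bound on $\gamma$ gives $\sum_{t\le T}(1-\gamma)^{T-t}\vartheta^t\lesssim(1-\gamma)^T$. Unrolling the recursion,
$$V_{T+1}\lesssim d\Big(Ge^{-\gamma T}+\eta L+\frac{\eta^2L^2}{\gamma\epsilon}\Big).$$
Finally, $\lambda\,\mathrm{Gap}(z_T)\le V_{T+1}+d\epsilon\ln(1+G/\epsilon)$ by Lemma 3.1. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.2

Unprimed quantities refer to time $t$ and primed quantities to time $t+1$. Put
$$a=|g|,\quad a'=|g'|,\quad b=|g'-g|\le\epsilon,\quad h=a'-r .$$
If $r'=0$, then $g=g'=r=0$ and there is nothing to prove. Otherwise, the recursion $r'^2=\beta r^2+\delta a'^2$ shows that $r'$ lies between $r$ and $a'$, and that
$$r'-r=\delta h\,\frac{a'+r}{r'+r},\qquad e'=\beta h\,\frac{a'+r}{a'+r'} .$$
Using $a\le r/\sqrt\delta$ and $a'\le a+\epsilon$, we obtain
$$a\lesssim r\lesssim r'\asymp a'+r,\qquad p\asymp p',\qquad|r'-r|\asymp|e'|\asymp|h|\lesssim r'. \tag{3}$$

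We can move from $(g,r)$ to $(g',r')$ by changing either variable first. Averaging the two orders gives the identity
$$S(g',r')-S(g,r)=\tfrac12(g'-g)(u+u')+\frac{b^2(r'-r)}{4pp'}-\frac Y2,\qquad Y=\int_r^{r'}\frac{\frac12(a^2+a'^2)-\xi^2}{(\xi+\epsilon)^2}\,d\xi .$$
Let $\kappa=\frac\delta{2\beta}$, $K(a,r)=\kappa\,\frac{a(a-r)^2}{(r+\epsilon)^2}$ and $Z=Y-K(a',r')+K(a,r)$. Since $E=S+K/2$,
$$E'-E=\tfrac12(g'-g)(u+u')+\frac{b^2(r'-r)}{4pp'}-\frac Z2 .$$
By (3) and Young's inequality, the middle term is at most an arbitrarily small multiple of $|e'|^3/p'^2$ plus a constant multiple of $b^3/p^2$. It therefore suffices to prove
$$Z\ge cD_t-Cb^3/p^2. \tag{4}$$
Let $M\ge1$ be a large constant.

**Case 1: $b\le|h|/M$.** Let $Y_0$ be $Y$ with $a$ replaced by $a'$. For $\xi$ between $r$ and $r'$, the number $a'-\xi$ has the sign of $r'-r$. Moreover $|a'-\xi|\ge|e'|$ and $a'+\xi\ge r'$. By (3),
$$Y_0\gtrsim h^2r'/p^2,\qquad|Y-Y_0|\lesssim b|h|r'/p^2 .$$
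The ratio $|a'-\xi|/(\xi+\epsilon)$ decreases as $\xi$ moves toward $a'$, so $K(a',r')\le K(a',r)$. Differentiating $K$ in its first argument gives $|K(a',r)-K(a,r)|\lesssim b|h|r'/p^2$. Hence
$$Z\ge(c-C/M)\,h^2r'/p^2 .$$
Fix $M$ so that the bracket is positive. Since $|e|\le2|h|$ and $\sigma_t=e(a+r)+e'(a'+r')$, we have $|\sigma_t|\lesssim|h|r'$. Thus $D_t\lesssim h^2r'/p^2$, and (4) follows.

**Case 2: $|h|<Mb$.** Now $a,a',r,r'$ differ pairwise by $O(b)$. For $\xi$ between $r$ and $r'$,
$$\tfrac12(a^2+a'^2)-\xi^2=r'(a+a'-2\xi)+O(b^2),\qquad(\xi+\epsilon)^{-2}=p'^{-2}\big(1+O(b/p')\big).$$
Integrating and using $r'\le p'$ gives
$$Y=\frac{r'(r'-r)(e+e')}{p'^2}+O\Big(\frac{b^3}{p^2}\Big).$$
The identity $\beta(r'^2-r^2)=\delta(a'^2-r'^2)$ gives $r'(r'-r)=2\kappa r'e'+O(b^2)$. We also have
$$K(a',r')-K(a,r)=\frac{\kappa r'(e'^2-e^2)}{p'^2}+O\Big(\frac{b^3}{p^2}\Big).$$
Combining these estimates,
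$$Z=\frac{\kappa r'(e+e')^2}{p'^2}+O\Big(\frac{b^3}{p^2}\Big).$$
Next, $\sigma_t=2r'(e+e')+O(b^2)$ and $|\sigma_t|\lesssim r'b$. Therefore
$$\frac{\sigma_t^2}{r'}\le2|\sigma_t||e+e'|+Cb^3\le\frac{\sigma_t^2}{2r'}+2r'(e+e')^2+Cb^3 .$$
Together with $|e'|^3\lesssim b^3$, this proves (4). ∎

### B.2 Proof of Lemma 4.3

With the Hessian blocks evaluated at $z_t$, let
$$M_t=\begin{pmatrix}A_1&B\\0&A_2\end{pmatrix},\qquad N_t=\begin{pmatrix}0&0\\-B^\top&0\end{pmatrix}.$$
Between steps $t$ and $t+1$, the first player's query point moves by $-\eta(w_t^x,w_t^y)$. The second player's query point moves by $-\eta(w_{t+1}^x,w_t^y)$. Along both segments, the Hessian is within $O(\min(L,\rho\eta))$ of $\nabla^2f(z_t)$. Hence
$$\Delta_t=-\eta(M_tw_t+N_tw_{t+1})+O(\zeta). \tag{5}$$

Let $A=\mathrm{diag}(A_1,A_2)\succeq0$. Expanding both sides shows that, for all $w,w'$,
$$\langle M_tw+N_tw',\,w+w'\rangle=\tfrac12\langle w+w',A(w+w')\rangle+Q_{z_t}(w)-Q_{z_t}(w').$$
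Replacing $\eta Q_{z_t}(w_{t+1})$ by $\eta Q_{t+1}$ costs $O(d\zeta)$. Therefore
$$\langle\Delta_t,w_t+w_{t+1}\rangle\le\eta(Q_{t+1}-Q_t)+Cd\zeta. \tag{6}$$

The discrete product rule and (1) give
$$\lambda\langle g_{t+1},z_t\rangle-\lambda\langle g_t,z_{t-1}\rangle=\tfrac\lambda2\langle\Delta_t,z_{t-1}+z_t\rangle-\gamma\langle g_t,w_t\rangle+O(d\gamma\eta L).$$
Add Lemma 4.2, summed over coordinates. The terms linear in $\Delta_t$ combine into $\frac12\langle\Delta_t,w_t+w_{t+1}\rangle$, and (6) completes the proof. ∎

### B.3 Proof of Lemma 4.4

Fix an integer $n\ge24$, to be chosen later. Until that choice is made, $C$ does not depend on $n$. We take $C_0\ge2U(n+2)$, so that $\|\Delta_t\|_\infty\le\epsilon/(n+2)$ by (1).

**Step 1: a scalar window inequality.** We claim that in each coordinate,
$$I_t\le\frac Cn\big(D_t+D_{t+1}+D_{t+n}+D_{t+n+1}\big)+\frac{Cn^2}{\epsilon^2}\sum_{s=t}^{t+n}|\Delta_{s+1}-\Delta_s|^3. \tag{7}$$
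Let $b=|\Delta_t|$. If $b\le2\sum_{s=t}^{t+n}|\Delta_{s+1}-\Delta_s|$, then (7) follows from Hölder's inequality.

Otherwise, $\Delta_t,\dots,\Delta_{t+n+1}$ have a common sign and absolute values in $[b/2,3b/2]$. Thus some $s\in\{t,t+n\}$ has $|g_s|\ge nb/4\ge6b$. For this $s$,
$$|g_{s+2}^2-g_s^2|\ge b|g_s|,\qquad|g_{s+2}|\le\tfrac32|g_s| .$$
The relation $v_{j+1}-v_j=\frac\delta\beta(g_{j+1}^2-v_{j+1})$ gives the exact identity
$$g_{s+2}^2-g_s^2=\sigma_{s+1}/\beta-\sigma_s .$$
There are two possibilities.

- If $r_{s+2}\ge2|g_s|$, then $|e_{s+2}|^3\ge|g_s|^3/8\gtrsim nb^3$.
- If $r_{s+2}<2|g_s|$, then also $r_{s+1}\lesssim|g_s|$. Hence $\sigma_s^2/r_{s+1}+\sigma_{s+1}^2/r_{s+2}\gtrsim b^2|g_s|\gtrsim nb^3$.

For $t\le j\le t+n+2$ we have $r_j\le\max(r_t,|g_t|+\epsilon)$, so $p_j\lesssim p_t$. Both possibilities therefore give $D_s+D_{s+1}\gtrsim nI_t$, which proves (7).

**Step 2: second differences.** We have $w_{s+1}-w_s=u_{s+1}-u_s-\gamma w_s$. Subtracting two consecutive instances of (5) gives
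$$\Delta_{s+1}-\Delta_s=-\eta\big(M_s(u_{s+1}-u_s)+N_s(u_{s+2}-u_{s+1})\big)+O(\zeta).$$
Since the Hessian is symmetric, all absolute row and column sums of $M_s$ and $N_s$ are at most $L$. By the Riesz–Thorin theorem, their $\ell_3$ operator norms are at most $L$.

In each coordinate,
$$u_{s+1}-u_s=\frac{\Delta_s-u_s(r_{s+1}-r_s)}{p_{s+1}},$$
so (3) gives $|u_{s+1}-u_s|^3\lesssim(I_s+D_s)/\epsilon$. Since $\zeta\lesssim\epsilon$, we conclude that
$$\epsilon^{-2}\|\Delta_{s+1}-\Delta_s\|_3^3\lesssim C_0^{-3}\big(\mathbf I_s+\mathbf D_s+\mathbf I_{s+1}+\mathbf D_{s+1}\big)+d\zeta. \tag{8}$$

**Step 3: summation.** For $t\le T-n-1$, apply (7) and (8), and use $\omega_t\le\omega_s$ for $s\ge t$. For the remaining indices, of which there are at most $n+1$, use $\mathbf I_t\lesssim d\eta L$. This gives
$$\sum\omega_t\mathbf I_t\le\frac Cn\sum\omega_t\mathbf D_t+\frac{Cn^3}{C_0^3}\sum\omega_t(\mathbf I_t+\mathbf D_t)+Cn^3d\zeta\sum\omega_t+Cnd\eta L .$$
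Choose first $n$ and then $C_0$ so that $C/n$ and $Cn^3/C_0^3$ are both at most $\min(\frac12,\frac{c_1}{8C_1})$. These choices depend only on $\beta_2$. Moving the $\mathbf I_t$ terms to the left proves the lemma. ∎

### B.4 Proof of Theorem 4.1

We first compare $\Psi_t$ with $\langle g_t,w_t\rangle$ for $t\ge2$. In each coordinate, Lemma 3.1 gives
$$E_t-g_tu_t\le\frac{v_t-g_t^2}{2p_t}+C\frac{e_t^2}{p_t}=-\frac\beta\delta\cdot\frac{v_t-v_{t-1}}{2p_t}+C\frac{e_t^2}{p_t}.$$
The first term on the right telescopes up to a quadratic error, because (3) gives
$$\Big|H(r_t)-H(r_{t-1})-\frac{v_t-v_{t-1}}{2p_t}\Big|=\Big|\int_{r_{t-1}}^{r_t}\frac{\xi\,(r_t-\xi)}{(\xi+\epsilon)p_t}\,d\xi\Big|\lesssim\frac{e_t^2}{p_t}.$$
For any $\theta>0$, we distinguish whether $|e_t|/p_t\ge\gamma/\theta$ and use $|e_t|\le G$. This gives
$$\gamma\frac{e_t^2}{p_t}\le\theta\frac{|e_t|^3}{p_t^2}+\frac{\gamma^2G}\theta\le\theta D_{t-1}+\frac{\gamma^2G}\theta .$$

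Let $\mathbf H_t=\sum_iH(r_{t,i})\in[0,dG]$ and take $\theta$ to be a small constant. Lemma 4.3 and $\gamma\eta|Q_t|\lesssim d\zeta$ now yield
$$\Psi_{t+1}\le(1-\gamma)\Psi_t-\frac{\gamma\beta}\delta(\mathbf H_t-\mathbf H_{t-1})-c_1\mathbf D_t+\frac{c_1}4\mathbf D_{t-1}+C_1\mathbf I_t+Cd(\zeta+\gamma^2G).$$
Multiply by $\omega_t=(1-\gamma)^{T-t}$ and sum over $2\le t\le T$. We bound the resulting terms as follows.

- Summation by parts gives $\sum\omega_t(\mathbf H_t-\mathbf H_{t-1})\ge-dG$.
- Since $\omega_t\le2\omega_{t-1}$, we have $\frac{c_1}4\sum\omega_t\mathbf D_{t-1}\le\frac{c_1}4\omega_2\mathbf D_1+\frac{c_1}2\sum\omega_t\mathbf D_t$.
- By Lemma 4.4, the other half of the dissipation absorbs $C_1\sum\omega_t\mathbf I_t$, up to $Cd(\eta L+\zeta/\gamma)$.
- The initial terms satisfy $|\Psi_2|+\mathbf D_1\lesssim d(G+\eta L)$.

Since $\sum\omega_t\le1/\gamma$ and $\zeta/\gamma+\gamma G\le\eta\Lambda$, we obtain
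$$\Psi_{T+1}\lesssim d\big(Ge^{-\gamma T}+\eta\Lambda\big).$$

Finally, $\|F(z_T)-g_{T+1}\|_\infty\lesssim\eta L$, and $E_{T+1}\ge|g_{T+1}|-\epsilon\ln(1+G/\epsilon)$ in each coordinate. Therefore
$$\lambda\,\mathrm{Gap}(z_T)\le\Psi_{T+1}+d\epsilon\ln(1+G/\epsilon)+Cd\eta L,$$
which proves the theorem. ∎

### B.5 Proof of Theorem 4.6

Here $\gamma=\rho=\zeta=0$ and $w_t=u_t$. The matrices $M_t=M$ and $N_t=N$ are constant, and $J=M+N$ is the Jacobian of $F$. Summing Lemma 4.3 and applying Lemma 4.4 with $\omega_t=1$ gives, for every $T$,
$$\mathbf E_{T+1}+\frac{c_1}2\sum_{t=1}^T\mathbf D_t\le\mathbf E_1+Cd\eta L .$$
Since $E_t\ge H(|g_t|)\ge0$, the sequences $g_t$ and $p_t$ are bounded and $\sum_t\mathbf D_t<\infty$. Lemma 4.4 then gives $\sum_t\mathbf I_t<\infty$. Hence $e_t\to0$, $\Delta_t\to0$ and $u_{t+1}-u_t\to0$. By (5), $Ju_t\to0$.

Let $g$ be a limit point of $g_t$. Along the same subsequence, $u_t\to u:=g/(|g|+\epsilon)$, and $Ju=0$. From $\langle u,Ju\rangle=0$ we get $A_1u^x=0$ and $A_2u^y=0$. It follows that $Bu^y=0$ and $B^\top u^x=0$, so $J^\top u=0$ and $Nu=0$.

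The alternating gradient equals $g_t=J(z_{t-1}-z^*)-\eta Nu_t$. Taking the inner product with $u$ and passing to the limit gives
$$\sum_i\frac{g_i^2}{|g_i|+\epsilon}=\langle u,g\rangle=0,$$
so $g=0$. Thus $g_t\to0$, $u_t\to0$ and $F(z_t)\to0$. Since $F$ is affine, the distance from $z_t$ to its zero set tends to zero. ∎
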